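\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\lead}{\operatorname{lead}}

\title{An Ostrowski Theorem for Data Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A turnstile stream builds a vector $\x\in\Z^n$ by increments and decrements. For a symmetric $f\colon\Z\to\R_+$ with $f(0)=0$, the task is to approximate the \emph{$f$-moment}
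\[
f(\x)=\sum_{v\in[n]}f(\x_v).
\]
The $L_p$-moments with $0<p\le2$ take $O(\log n)$ bits. Wang's harmonic sketch covers a much larger class with $O(\log^2n)$ bits. We ask which functions can do without the second logarithm.

\medskip
We prove that they are essentially the absolute values of the rational numbers. Suppose that the $f$-moment has a constant-factor approximation in $O(\log n)$ bits. Then, up to a factor $\mathrm{polylog}|x|$, the function $f(x)$ is a finite sum of powers of the usual absolute value, powers of $q$-adic absolute values, and periodic indicators. No monotonicity or regularity is assumed. Conversely, these sums have $(1+\epsilon)$-approximations in $O_\epsilon(\log n)$ bits, provided the power of $|x|$ is at most two. The factor $\mathrm{polylog}|x|$ cannot be removed.

\medskip
The method is quantitative. For a broad class of functions with a concave log-log plot, we determine the space up to a factor $(\log\log n)^2$: it is $\log n$ times an explicit measure of the curvature of the plot. A continuum of powers between $\log n$ and $\log^2n$ occurs. We also show that $\log(1+|x|)$, and even a single harmonic $1-\cos(\gamma x)$, can require $\Omega(\log^2n)$ bits. For these functions the harmonic sketch is optimal even among single-purpose algorithms.
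\end{abstract}

\section{Introduction}

In the turnstile model, a frequency vector $\x\in\Z^n$ starts at zero and receives updates $\x_v\gets\x_v\pm1$ to its \emph{keys} $v\in[n]$. Throughout, $f\colon\Z\to[0,\infty)$ satisfies $f(-x)=f(x)$ and $f(0)=0$. An estimate $V$ is a \emph{$D$-approximation} of the $f$-moment if
\[
\pr\big(f(\x)\le V\le Df(\x)\big)\ge2/3 .
\]
Let $S_D(f;n,M)$ be the least number of bits with which a one-pass algorithm achieves this on all streams that have at most $(nM)^5$ updates and end in $[-M,M]^n$. As in \cite{Wang}, algorithms may use a random oracle. We take $D>1$ to be a constant, $M=n^{\Theta(1)}$, and $n$ large. We write $\log$ for $\log_2$ and $\asymp$ for equality up to constant factors. Our main theorem uses two notions.

\begin{description}
\item[Logarithmic functions] We call $f$ \emph{logarithmic} if $S_D(f;n,n)=O(\log n)$ for some constant $D$. After a polynomial change of $n$, this just says that $O(\log n)$ bits suffice for streams of length $n$.
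\item[Equivalent functions] We call $f$ and $f'$ \emph{equivalent} if, for some constant $C$ and all $x\ne0$, each of $f(x)$ and $f'(x)$ is at most $C\log^C(2|x|)$ times the other.
\end{description}

Alon, Matias, and Szegedy \cite{AMS} asked how much space other functions of the frequencies require. Three kinds of sketches are relevant here.

\paragraph{Stable sketches.} For $0<p\le2$, the function $|x|^p$ needs only a constant number of counters, and $\Theta(\log n)$ bits is optimal \cite{AMS,Indyk,KNWa}.

\paragraph{Sampling.} Subsampling and heavy hitters lead to zero-one laws for polylogarithmic or subpolynomial space \cite{BO,BCWY}. These laws do not count logarithms. They also leave out the \emph{nearly periodic} functions. The standard example is $g_{np}(x)=2^{-\nu_2(x)}$, where $\nu_q(x)$ is the exponent of the prime $q$ in $x$.

\paragraph{Harmonic sketches.} Wang \cite{Wang} decomposes $f$ into harmonics $1-\cos(\gamma x)$ and estimates these from a tower of $O(\log n)$ counters, hence $O(\log^2n)$ bits. One tower covers $|x|^p$, $\log(1+|x|)$, soft caps, $g_{np}$, and the golden harmonic $g_{gold}(x)=1-\cos((1+\sqrt5)\pi x)$.

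\medskip
Wang sets the goal of estimating all tractable moments with the optimal number of logarithms. To pursue it, one has to know what that number is for a given function. This raises two questions.
\begin{center}
\emph{Which moments need only one logarithm? What determines the cost of the others?}
\end{center}

\paragraph{Our Contribution: Absolute Values and Curvature.}
Ostrowski's theorem says that every nontrivial absolute value on $\mathbb Q$ is a power of $|x|$ or of a $q$-adic absolute value $|x|_q=q^{-\nu_q(x)}$. We show that the same list, together with periodic functions, generates all logarithmic functions up to equivalence (Theorem~\ref{thm:main}). In particular $g_{np}=|x|_2$ is as cheap as $|x|$. For functions with a concave log-log plot we answer the second question by a formula (Theorem~\ref{thm:curv}). Table~\ref{tab} gives some consequences.

\begin{table}[ht]
\centering
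\begin{tabular}{|l|l|l|}
\hline
$f(x)$ & bits & source\\
\hline
$|x|^p$, $0<p\le2$ & $\Theta(\log n)$ & \cite{AMS,Indyk,KNWa}\\
$|x|_q^p$, $p>0$, including $g_{np}$ & $O(\log n)$ & Theorem~\ref{thm:main}\\
$\ind{x\ne0}$ & $\Theta(\log n\log\log n)$ & \cite{KNWb,DMWY}\\
$|x|\,2^{(\log 2|x|)^\beta}$, $0<\beta<1$ & $\tilde\Theta(\log^{1+\beta/2}n)$ & Theorem~\ref{thm:curv}\\
$2^{(\log 2|x|)^\beta}$, $0<\beta<1$ & $\tilde\Theta(\log^{2-\beta/2}n)$ & Theorem~\ref{thm:curv}\\
$\log(1+|x|)$, $g_{gold}(x)$, $1-e^{-|x|/M^{1/3}}$ & $\Theta(\log^2n)$ & \cite{Wang} and Theorem~\ref{thm:tower}\\
\hline
\end{tabular}
\caption{Space at fixed accuracy. Here $\tilde\Theta$ hides a factor of at most $(\log\log n)^2$.}
\label{tab}
\end{table}

\subsection{Insight: When Is a Collision Harmless?}

A small sketch has \emph{collisions}, that is, short vectors $\Delta$ that it cannot tell from zero. This is normally harmless, because $\Delta$ depends on the random choices of the sketch and the input does not. However, every multiple $\lambda\Delta$ is also a collision. If $f(\lambda x)=f(\lambda)f(x)$, the multiples all distribute their $f$-mass in the same way. For other functions, dilation moves the mass between keys.

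Take the Huber-like function $f(x)=\min((x/T)^2,|x|/T)$ and a large constant $w$. Form $\Theta(\log n)$ blocks, where block $a$ consists of $2^{3wa/2}$ keys with a common value. Suppose a collision has block values $|\Delta_a|\ll T$. Choose $a$ to maximize $|\Delta_a|2^{wa}$, and choose $\lambda$ with $\lambda\Delta_a\approx T$. In $\lambda\Delta$, block $b$ then carries at most about $2^{-w|a-b|/2}$ times the mass of block $a$.

A little noise hides the other blocks. Thus $\lambda\Delta$ looks like the \emph{fixed} input that has value $T$ on block $a$, and the sketch errs on that input. A correct sketch must therefore avoid such collisions on most blocks, at a cost of $\Omega(\log n\log T)$ bits. The main theorem comes from showing that every substantial failure of multiplicativity can be used in this way.

\subsection{Organization}
Section~\ref{sec:tech} states the results. Section~\ref{sec:coll} finds collisions in arbitrary algorithms, and Section~\ref{sec:lad} turns them into a combinatorial lower bound. Section~\ref{sec:thin} derives the structure of logarithmic functions. Section~\ref{sec:alg} gives the sketches, and Section~\ref{sec:proof} completes the proofs. The examples are in Appendix~\ref{app}.

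\section{Technical Introduction \& Related Work}\label{sec:tech}

\subsection{Profiles and Curvature}
For increasing $f$ we study the log-log plot $g(u)=\log f(2^u)$, which we call a \emph{real profile}. For a function of $\nu_q(x)$ we study the \emph{$q$-adic profile} $g(u)=\log f(q^u)$. In both cases dilation shifts $u$, and powers of absolute values have linear profiles. We will show that a logarithmic function is described by finitely many profiles, and that each is linear up to $O(\log u)$.

For a concave nondecreasing $g\colon[0,\infty)\to\R$ and $\theta>0$, define
\begin{align*}
w_\theta(u)&=\max\{w\in[0,u]:2g(u)-g(u-w)-g(u+w)\le2\theta\},\\
\rho_\theta(u)&=\theta+g(u+w_\theta(u))-g(u).
\end{align*}
Thus $\rho_\theta(u)$ measures how far the plot rises near $u$ before it bends by $\theta$. The second difference is convex in $w$, and $g(u+w)-g(u)$ is concave in $w$. Both vanish at $w=0$, so
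\begin{equation}\label{eq:robust}
\rho_\theta(u)\ge(\theta/\theta')\,\rho_{\theta'}(u)\qquad\text{for }\theta\le\theta'.
\end{equation}
The \emph{curvature} of $f$ up to frequency $M$ is
\[
\kappa(f,M)=\sup_{0\le u\le\log M}\frac{u}{\rho_1(u)} .
\]

\subsection{Formal Statement of New Results}

\begin{theorem}[Ostrowski theorem for sketches]\label{thm:main}
Let $\mathcal O$ be the set of finite sums of the functions
\[
|x|^p\ \ (0<p\le2),\qquad |x|_q^p\ \ (q\text{ prime},\ p>0),\qquad \ind{m\nmid x}\ \ (m\ge1).
\]
\begin{description}
\item[Necessity] Every logarithmic function is equivalent to a member of $\mathcal O$.
\item[Sufficiency] Every $f\in\mathcal O$ has $S_{1+\epsilon}(f;n,M)=O_{f,\epsilon}(\log n)$ for all $\epsilon>0$.
\end{description}
\end{theorem}

\begin{remark}
The theorem identifies exactly the equivalence classes that contain a logarithmic function. It does not say that every member of such a class is logarithmic. Equivalence cannot be replaced by $\asymp$, because $|x|\log(2|x|)$ is logarithmic (Lemma~\ref{lem:xlogx}).
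\end{remark}

\begin{theorem}[space and curvature]\label{thm:curv}
Let $f(x)=2^{g(\log|x|)}$ for $x\ne0$. Suppose that $g$ is concave on $[0,\infty)$, has slopes at most $p<2$, and satisfies $g(2u)\ge g(u)+\alpha$ for some $\alpha>0$ and all $u\ge1$. For every constant $D>1$,
\[
\Omega\big(\kappa(f,M^{1/3})\log n\big)\le S_D(f;n,M)\le O\big(\kappa(f,2M)\log n\,(\log\log n)^2\big).
\]
The constants depend on $f$ only through $p$ and $\alpha$, so $f$ may vary with $n$.
\end{theorem}

\begin{theorem}[optimality of the tower]\label{thm:tower}
For every constant $D>1$, each of $\log(1+|x|)$, $g_{gold}(x)$, and $1-e^{-|x|/M^{1/3}}$ has $S_D=\Theta(\log^2n)$. The Huber and Tukey losses with threshold $T$ need $\Omega(\log n\log T)$ bits, whenever $T\le M^{1/3}$ and $T$ exceeds a constant depending on $D$.
\end{theorem}

\subsection{Related Work}
Pettie and Wang \cite{PW} extend the $O(\log^2n)$-bit tower to general L\'evy exponents, and give a smaller sketch for stable processes. Theorem~\ref{thm:main} shows that over $\Z$ this saving is essentially confined to stable laws, once $q$-adic laws and finite quotients are included. The closest lower bound we know is that of Du, Mitzenmacher, Woodruff, and Yang \cite{DMWY} for $L_0$. It uses many players to obtain an extra factor $\log\log n$.

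The idea that a turnstile algorithm has a kernel comes from the reductions to linear sketches in \cite{LNW,AHLW}. Hosseini, Lovett, and Yaroslavtsev \cite{HLY} treat short streams of modular updates by inserting many random vectors and conditioning on the memory states. We use their experiment. Jiang, Liu, and Yu \cite{JLY} give a reduction for polynomial-length integer streams. We need a statement that loses only a constant factor and assumes nothing about $f$, and we prove one directly. The ladders of Section~\ref{sec:lad} are a relative of tropically nonsingular matrices \cite{DSS}.

Our sketches use $q$-adic stable laws \cite{Koch}, operator-stable laws \cite{Sharpe}, exponential scaling \cite{Andoni}, CountSketch \cite{CCF}, and counters modulo random primes \cite{KNWb}.

\section{Collisions and Their Multiples}\label{sec:coll}

Fix disjoint blocks of keys, of sizes $n_1,\dots,n_k$. A vector $X\in\Z^k$ stands for the input in which every key of block $a$ has value $X_a$. Its moment is $F(X)=\sum_an_af(X_a)$. Let $\mathbf e_a$ be the $a$th unit vector.

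\begin{definition}[test]
A \emph{test} is a pair of random integer vectors $Z,Z'\in[-M,M]^k$ with $\min F(Z')>D\max F(Z)$, where the extremes are over the supports. A vector $\Delta$ \emph{fools} the test if $\TV(Z+\lambda\Delta,Z')\le1/2$ for some integer $\lambda$ with $|\lambda|\le M$.
\end{definition}

\begin{lemma}[collision lemma]\label{lem:coll}
Assign to each block $a$ a test and a positive integer $r_a\le\log M$. Suppose that every nonzero $\Delta\in\Z^k$ with $|\Delta_b|<2^{r_b}$ for all $b$ fools the test of some block $a$ with $\Delta_a\ne0$. Then
\[
S_D(f;n,M)\ge c_0\sum_ar_a-1
\]
for an absolute constant $c_0>0$.
\end{lemma}

\begin{proof}
Taking a median of copies gives an algorithm with error $1/64$ and $s=O(S_D)$ bits. Put $R=\sum_ar_a$ and suppose that $R/2>4s+1$. We derive a contradiction.

Let $\Omega=\prod_a\{0,\dots,2^{r_a}-1\}$ and $N=(nM)^3$. Draw $Y_1,\dots,Y_N$ independently and uniformly from $\Omega$, and put $W=\sum_iY_i$. To present an input $X$, insert $Y_1,\dots,Y_N$ and then $X-W$, each by a canonical sequence of unit updates. This takes at most $(nM)^5$ updates.

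Give each of these phases its own random tape. Let $\omega$ consist of all the algorithm's randomness and its states after the first $N$ phases. Given $\omega$, the $Y_i$ are independent, and $Y_i$ is uniform on the set $A_i\subseteq\Omega$ of vectors that cause the observed $i$th transition. Given $\omega$, the output is a function of $X-W$.

Call $a$ \emph{good} for $\omega$ if the conditional error probabilities on the two inputs of its test sum to at most $1/4$, and \emph{bad} otherwise. For a good block,
\begin{equation}\label{eq:good}
\TV(Z-W,Z'-W)\ge3/4\quad\text{given }\omega.
\end{equation}
By Markov's inequality each block is bad with probability at most $1/8$. Now draw $i$ uniformly from $[N]$. Averaging over $\omega$ and $i$,
\[
\E\sum_{a\text{ bad}}r_a\le\frac R8,\qquad
\E\log\frac{|\Omega|}{|A_i|}\le s,\qquad
\E\, I_\omega(Y_i;W)\le\frac{k\ln(NM)}N .
\]
Here $I_\omega$ is mutual information given $\omega$, in nats. The second bound holds because a phase partitions $\Omega$ into at most $2^s$ classes. The third holds because independence gives $\sum_iI_\omega(Y_i;W)\le H_\omega(W)$. Fix $\omega$ and $i$ for which all three quantities are at most four times these bounds.

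Let $W'=W-Y_i$. By Pinsker's inequality, the average of $\TV(W'+y,W)$ over $y\in A_i$ is at most $\sqrt{2k\ln(NM)/N}\le1/(32M)$. So at least half of the $y\in A_i$ have $\TV(W'+y,W)\le1/(16M)$. These vectors number at least $2^{R-4s-1}>2^{R/2}$, while the bad coordinates have at most $2^{R/2}$ settings. Hence two of them agree on all bad coordinates. Let $\Delta$ be their difference.

We have $\TV(W'+\Delta,W')\le1/(8M)$. Adding the independent vector $Y_i$ and applying the triangle inequality gives
\[
\TV(W+\lambda\Delta,W)\le1/8\qquad\text{for }|\lambda|\le M.
\]
The vector $\Delta$ is supported on good blocks, so it fools the test of a good block. For that test, $\TV(Z-W,Z'-W)\le1/8+1/2$. This contradicts \eqref{eq:good}.
\end{proof}

\section{Ladders}\label{sec:lad}

Write $\bar f(x)=\max\{f(y):y\in\Z,\ |y|\le x\}$.

\begin{definition}[profile]
Let $K\ge1$. A nondecreasing $K$-Lipschitz function $g\colon[0,\infty)\to\R$ is a \emph{real profile} of $f$ if $2^{g(u)}/K\le\bar f(2^u)\le K2^{g(u)}$ for all $u$, and
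\begin{equation}\label{eq:tri}
f(x+y)\le K(f(x)+f(y))\qquad\text{for all }x,y.
\end{equation}
A nonincreasing $g\colon\{0,1,\dots\}\to\R$ is a \emph{$q$-adic profile of $f$ to depth $E$} if, for all $e\le E$, we have $f(x)\le K2^{g(e)}$ when $\nu_q(x)\ge e$, and $f(x)\ge2^{g(e)}/K$ when $\nu_q(x)=e$.
\end{definition}

In the next definition, block $a$ has about $2^{\ell_a}$ keys, and a collision has scale $z_a$ on it. We dilate the collision until one block $a$ reaches its test scale $u_a$.

\begin{definition}[ladder]
Consider \emph{rungs} $(\ell_a,u_a,r_a)$ indexed by consecutive integers, with \emph{levels} satisfying $\ell_{a+1}\ge\ell_a+1$ and integer \emph{weights} $1\le r_a\le u_a$. In the real case we require $g(r_a)\le g(u_a)-c$. In the $q$-adic case $u_a$ must be an integer.

The rungs form a \emph{ladder with margin $c$} if the following holds. For every finite nonempty set $J$ of rungs and all integers $0\le z_b<r_b$ ($b\in J$), there is a \emph{winner} $a\in J$ such that
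\begin{equation}\label{eq:lead}
\lead(a,b):=\ell_a+g(u_a)-\ell_b-g(u_a+z_b-z_a)\ \ge\ c(1+\log|a-b|)
\end{equation}
for all $b\in J\setminus\{a\}$.
\end{definition}

Note that a lead of $c|a-b|$ always suffices.

\begin{lemma}[ladders cost space]\label{lem:lad}
There is a margin $c=c(K,D)\ge1$ with the following property. Take a ladder for a profile of $f$, with levels in $[0,\log n-2]$, and let $\bar u=\max_au_a$. In the real case assume $2^{\bar u}\le M^{1/3}$. In the $q$-adic case assume that the depth satisfies $E\ge2\bar u$, $g(E)\le g(\bar u)-c$, and $q^E\le M^{1/3}$. Then $S_D(f;n,M)\ge c_0\sum_ar_a-1$.
\end{lemma}

\begin{proof}
Let $n_a=\lceil2^{\ell_a}\rceil$. There are $k\le\log n$ blocks and at most $n$ keys. Fix $a$ and put $t=2^{\ell_a+g(u_a)}$. The test of $a$ is $(Z,Z+d\,\mathbf e_a)$, where $Z$ has independent coordinates. For $b\ne a$, let $\mathcal Y_b$ be the set of values $u_a+z_b-z_a$, over all choices of $z_a,z_b$, for which \eqref{eq:lead} holds. It lies in $(0,2\bar u]$. If $\mathcal Y_b$ is empty, set $Z_b=0$.

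\emph{Real case.} Let $d\in[1,2^{u_a}]$ maximize $f$, and let $y_b=\max\mathcal Y_b$. Take $Z_b$ uniform on the integers of magnitude at most $\lceil16(a-b)^22^{y_b}\rceil$. Take $Z_a$ uniform on those of magnitude at most $2^{r_a+1}$. Both inputs lie in $[-M,M]^k$. The Lipschitz bound and \eqref{eq:lead} give
\[
F(Z)\le2Kt\Big(2^{K-c}+\sum_{b\ne a}2^{5K-c}|a-b|^{2K-c}\Big),
\]
while \eqref{eq:tri} gives $F(Z+d\,\mathbf e_a)\ge t/K^2-F(Z)$. So this is a test when $c$ is large.

Given $\Delta$, let $J$ be its support, put $z_b=\lfloor\log|\Delta_b|\rfloor$, and let $a$ be the winner. Obtain $\lambda$ by rounding $d/\Delta_a$ towards zero. Then $|\lambda\Delta_a-d|<2^{r_a}$, and $|\lambda\Delta_b|\le2^{y_b+1}$ for $b\in J\setminus\{a\}$. Therefore
\[
\TV(Z+\lambda\Delta,Z+d\,\mathbf e_a)\le\frac14+\sum_{b\ne a}\frac1{16(a-b)^2}<\frac12 .
\]

\emph{$q$-adic case.} Let $d=q^{u_a}$, $y_b=\min\mathcal Y_b$, and $y_a=E$. Take $Z_b$ to be $q^{y_b}$ times a uniform integer of magnitude at most $M^{2/3}/2$. Then
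\[
F(Z)\le2Kt\,2^{-c}\Big(1+\sum_{b\ne a}|a-b|^{-c}\Big),\qquad F(Z+d\,\mathbf e_a)\ge t/K,
\]
so again this is a test for large $c$.

Given $\Delta$, put $z_b=\nu_q(\Delta_b)$ on its support and let $a$ be the winner. There is $0<\lambda<q^E$ with $\nu_q(\lambda)=u_a-z_a$ and $\lambda\Delta_a\equiv d\pmod{q^E}$. Each nonzero coordinate $b$ of $\lambda\Delta-d\,\mathbf e_a$ is a multiple of $q^{y_b}$ of magnitude at most $2M^{1/2}$. The total variation distance is thus $O(kM^{-1/6})<1/2$.

In both cases Lemma~\ref{lem:coll} applies.
\end{proof}

From now on $c$ denotes this margin. The first application generalizes the Huber example.

\begin{lemma}[concave profiles]\label{lem:conc}
Let $g$ be a concave real profile of $f$. Let $2^u\le M^{1/3}$, and let $r\ge1$ be an integer with $g(r)\le g(u)-c$. Then $S_D(f;n,M)\ge c_0r(\log n-2)/\rho_c(u)-1$.
\end{lemma}

\begin{proof}
Put $w=w_c(u)$ and $\rho=\rho_c(u)$. Use the rungs $(a\rho,u,r)$ for $0\le a\le(\log n-2)/\rho$, and let the winner maximize $z_a+aw$. With $j=a-b$, we have $0<u+z_b-z_a\le u+jw$.

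If $j>0$, concavity gives $g(u+jw)\le g(u)+j(\rho-c)$. If $j<0$, then $w<u$, so the second difference at $w$ equals $2c$. Hence $g(u-w)=g(u)-\rho-c$, and concavity gives $g(u+jw)\le g(u)+j(\rho+c)$. Either way, $\lead(a,b)\ge c|j|$.
\end{proof}

\section{Analysis of Logarithmic Functions}\label{sec:thin}

A bi-infinite ladder with bounded $u_a$ has \emph{density $\delta$} if the rungs with levels in any interval $I$ have total weight at least $\delta|I|-O(1)$. A profile is \emph{thin} if the supremum $\delta^*$ of the densities of its ladders is finite. It is \emph{proper} if $|g(u+y)-g(u)|\ge\alpha y-O(1)$ for some $\alpha>0$, uniformly in $u,y\ge0$. In this section constants may depend on $f$.

\subsection{Reduction to Thin Profiles}

\begin{proposition}\label{prop:red}
Let $f$ be logarithmic. If $f$ is unbounded, then $f(x)\asymp2^{g(\log|x|)}$ on $x\ne0$, for a thin proper real profile $g$. If $f$ is bounded, then on $x\neq0$,
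\[
f(x)\asymp\ind{m\nmid x}+\sum_{q\in\mathcal P}2^{g_q(\nu_q(x))}
\]
for an integer $m\ge1$, a finite set $\mathcal P$ of primes, and thin proper $q$-adic profiles $g_q$.
\end{proposition}

\begin{proof}
By repeating each update $m$ times, we obtain a constant $C$ such that for \emph{every} $m\ge1$,
\begin{equation}\label{eq:dil}
S_D\big(f(m\,\cdot);n,\sqrt n\big)\le C\log n\quad\text{for all large }n.
\end{equation}

\emph{Step 1: inequality \eqref{eq:tri} holds for some $K$.} In Augmented Index, Alice has $N$ bits and Bob must recover one of them, knowing all later bits. A one-way randomized protocol needs $\Omega(N)$ bits \cite{MNSW}.

Suppose $f(x+y)>2kD(f(x)+f(y))$. For each $0\le j<\lfloor\log(n/k)\rfloor$ form $k$ blocks of size $2^j$, and order all blocks by size. Alice sets each block to $0$ or $x$ according to one bit. Bob clears the blocks after his own, which has size $2^j$, and adds $y$ to it. The moment is at most $2k2^j(f(x)+f(y))$ if his bit is zero, and at least $2^jf(x+y)$ otherwise. Hence $k\log(n/k)=O(\log n)$, with a constant independent of $x,y,k$. Letting $n\to\infty$ bounds $k$.

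\emph{Step 2: unbounded $f$.} By \eqref{eq:tri}, $f(1)>0$ and $\bar f(2^{u+1})\le2K\bar f(2^u)$ for integers $u\ge0$. Linear interpolation of $\log\bar f(2^u)$ is therefore a real profile $g$. It is thin, by Lemma~\ref{lem:lad} and \eqref{eq:dil}.

Fix an integer $r>(c+1)\delta^*$. For all large $u$ we have $g(r)\le g(u)-c$. Put $\Gamma=g(u+r)-g(u)+c$. The rungs $(a\Gamma,u,r)$ form a ladder in which the highest rung of $J$ wins. So $r/\Gamma\le\delta^*$, which gives $g(u+r)\ge g(u)+1$. Thus $g$ is proper.

In particular, some integer $m$ has $\bar f(mx)\ge2K\bar f(x)$ for all $x\ge1$. Division by $x$ with remainder gives
\[
\bar f(mx)\le K\max_{0\le j\le m}f(jx)+K\bar f(x).
\]
So $\bar f(x)\le\max_{0\le j\le m}f(jx)=O(f(x))$, as required.

\emph{Step 3: bounded $f$.} Put $\mu(m)=\sup_xf(mx)$. We claim that for $Q=(2^r)!$, with $r$ a large constant,
\begin{equation}\label{eq:half}
\mu(mQ)\le\mu(m)/2\qquad\text{for all }m\ge1.
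\end{equation}
Otherwise $f(md)>\mu(m)/2$ for some $m$ and some multiple $d$ of $Q$. Apply Lemma~\ref{lem:coll} to $f(m\,\cdot)$, with $M=\sqrt n$, $r_a=r$, and $\Theta(\log n)$ blocks of sizes $n_a=\lceil2D+1\rceil^a$. For the test of $a$, take independent uniform integers $Z_b\in[-M,M]$ for $b<a$, put $Z_b=0$ for $b\ge a$, and put $Z'=Z+d\,\mathbf e_a$. If $a$ is the last nonzero coordinate of $\Delta$, the integer $\lambda=d/\Delta_a$ shows that $\Delta$ fools this test for large $n$. The space is thus $\Omega(r\log n)$, contradicting \eqref{eq:dil}.

Choose $j$ with $2^j\ge2K$. Reducing $y$ modulo $Q^j$ gives
\[
f(xy)\le O(f(x))+K\mu(xQ^j)\le O(f(x))+\mu(x)/2 .
\]
Hence $f\asymp\mu$. Moreover, $\mu(y)\le\mu(x)$ when $x\mid y$, and B\'ezout's identity gives $\mu(\gcd(x,y))\le K(\mu(x)+\mu(y))$.

For a prime $q\mid Q$, put $Q_q=Q/q^{\nu_q(Q)}$, and define the decreasing limit $\mu_q(e)=\lim_j\mu(q^eQ_q^j)$. For $x\ne0$ and large $j$,
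\[
\gcd(x,Q^j)=\gcd\{q^{\nu_q(x)}Q_q^j:q\mid Q\}.
\]
Since $\mu(Q^j)\to0$, the two divisibility inequalities yield
\[
f(x)\asymp\sum_{q\mid Q}\mu_q(\nu_q(x)).
\]
Each $\mu_q$ is nonincreasing. If it first vanishes at $e_q$, its term is $\asymp\ind{q^{e_q}\nmid x}$. Such terms together are $\asymp\ind{m\nmid x}$, where $m=\prod q^{e_q}$.

For the other primes put $g_q=\log\mu_q$. By \eqref{eq:half}, $g_q(e+\nu_q(Q))\le g_q(e)-1$, so $g_q$ is proper. For each $E$ and all large $j$, it is a profile of $f(Q_q^j\,\cdot)$ to depth $E$, with a constant independent of $E$ and $j$. Lemma~\ref{lem:lad} and \eqref{eq:dil} show that it is thin.
\end{proof}

\subsection{Concave Bends}

For the rest of the section, $g$ is a thin proper profile of either kind, normalized so that $g(0)=0$. By properness, the weight $\lfloor u/2\rfloor$ is allowed at every large scale $u$.

\begin{lemma}[bend lemma]\label{lem:bend}
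Let $u,w,k,m$ be positive integers with $kw\le u$, where $u$ exceeds a constant depending only on $g$ and $c$. Suppose that for some real $\sigma$,
\[
g(u+jw)\le g(u)+\sigma j-3cm|j|\qquad\text{for all integers }0<|j|<k.
\]
Suppose also that $m=1$, or that $g$ is $q$-adic and $g(u+1)\le g(u)-2cm$. Then, with $\Lambda=\max_{y\le2u}g(y)-g(u)$,
\[
kmu\le3\delta^*\big((k-1)|\sigma|+\Lambda\big).
\]
\end{lemma}

\begin{proof}
If $k\ge2$, monotonicity gives $\sigma\ge3cm$ in the real case and $\sigma\le-3cm$ in the $q$-adic case. Form $km$ rungs $(i|\sigma|+cs,\,u,\,\lfloor u/2\rfloor)$, for $0\le i<k$ and $0\le s<m$. Repeat this pattern with period
\[
P=(k-1)|\sigma|+\Lambda+3ckm .
\]
We choose the winner $a$ in the highest copy that meets $J$. Its lead over a rung $b$ that is $t\ge1$ copies lower is at least $3tckm-cm\ge2tckm\ge c|a-b|$.

In the real case, let the winner maximize $z_a+i_aw$ within that copy. Then $z_b-z_a\le jw$ for $j=i_a-i_b$, and the lead is at least $3c|j|$.

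In the $q$-adic case, let it minimize $z_a-i_aw$, with ties going to the highest level. Then $z_b-z_a\ge jw$ for $j=i_b-i_a$. If $j\ne0$, the lead is at least $3cm|j|-cm\ge c|a-b|$. If $j=0$ and $z_b=z_a$, the lead is $c|a-b|$. If $j=0$ and $z_b>z_a$, it is at least $2cm-cm\ge c|a-b|$.

So this is a ladder, and $km\lfloor u/2\rfloor\le\delta^*P$. The claim follows once $\lfloor u/2\rfloor-3c\delta^*\ge u/3$.
\end{proof}

The case $k=m=1$ shows that $\delta^*>0$. Real profiles are Lipschitz by definition. For $q$-adic profiles this has to be proved.

\begin{lemma}\label{lem:lip}
A thin proper $q$-adic profile is Lipschitz.
\end{lemma}

\begin{proof}
We first show that $|g(e)|=O(e)$. If not, then for every large $A$ there is an integer $E\ge1$ with $g(E)\le-2AE$. Let $\phi(e)=e-\sqrt e$, and let $u$ maximize $g+A\phi$ over the integers in $[0,2E]$.

This function is zero at $0$ and negative on $[E,2E]$. Hence $u<E$ and $\Lambda=-g(u)\le Au$. Also $u\to\infty$ as $A\to\infty$, since $E\to\infty$ and $\phi$ is strictly increasing on $[1,\infty)$. For integers $|y|\le u$, maximality and Taylor's theorem give
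\[
g(u+y)\le g(u)-A\phi'(u)y-\frac{Ay^2}{24u^{3/2}} .
\]
So Lemma~\ref{lem:bend} applies with $w=\lceil u^{4/5}\rceil$, $k=\lfloor u/w\rfloor$, $m=\lfloor A/(4c)\rfloor$, and $\sigma=-A\phi'(u)w$. It gives $kmu\le6\delta^*Au$. Thus $k=O(1)$, which is false for large $A$.

Now apply the lemma at any large $u$, with $k=w=1$ and $m=\lfloor(g(u)-g(u+1))/(2c)\rfloor$, provided this is positive. It gives $mu\le3\delta^*|g(u)|=O(u)$.
\end{proof}

From here on, let $K\ge1$ be a Lipschitz constant for $g$.

\begin{lemma}[the profile stays below its chords]\label{lem:chord}
For integers $0\le s\le z\le t$ with $t\ge s+2$,
\[
g(z)\le\frac{t-z}{t-s}\,g(s)+\frac{z-s}{t-s}\,g(t)+O(\log t).
\]
\end{lemma}

\begin{proof}
Fix an integer $k>3\delta^*(2K+1)$. Put $\beta=192ck^2$, and let $d_0\ge\beta$ be a large constant. Let $\psi$ be $g$ minus its chord on $[s,t]$, and let $d(z)=\min(z-s,t-z)$. Choose an integer $u\in(s,t)$ that maximizes $\psi(u)-\beta\ln d(u)$.

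If $d(u)\le d_0$, the maximum is at most $2Kd_0$. Then $\psi\le\beta\ln t+2Kd_0$, and we are done.

Otherwise put $d=d(u)$. For integers $|y|\le d/2$ we have $1\le d(u+y)\le d\pm y$, with one fixed choice of sign. Maximality gives
\[
\psi(u+y)-\psi(u)\le\beta\ln(1\pm y/d)\le\pm\frac{\beta y}d-\frac{\beta y^2}{4d^2}.
\]
Take $w=\lfloor d/(2k)\rfloor\ge d/(4k)$. The hypothesis of Lemma~\ref{lem:bend} holds with $m=1$ and $|\sigma|\le(K+1)w$. Since $u>d_0$ and $\Lambda\le Ku$, the lemma gives $k\le3\delta^*(2K+1)$, a contradiction.
\end{proof}

\subsection{Convex Bends}

A single convex bend is cheap, since $\max(|x|,x^2/T)$ is approximated by two stable sketches. We must show that bends at widely separated scales have costs that add up. The tool is a density increment.

\begin{lemma}\label{lem:ins}
There is $\eta>0$ such that every large integer $u$ admits an integer $z\in[\eta u,u/2]$ with
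\[
g(u)\le g(z)+g(u-z)+6c\log u .
\]
\end{lemma}

\begin{proof}
Fix a ladder of density $\delta>\delta^*-1/(64K)$, and call its rungs \emph{small}. Below, $O(1)$ may depend on this ladder but not on $u$. Let $\eta=\min(1/4,1/(64K\delta^*))$.

Add a \emph{big} rung $(8Kui,\,u,\,\lfloor u/2\rfloor)$ for each $i\in\Z$. Delete every small rung whose level is within $3K\eta u$ of a big one, and reindex. The new sequence has density at least
\[
\delta(1-\eta)+\frac1{16K}-O(1/u)>\delta^* ,
\]
so it is not a ladder. We show that it would be one if the conclusion failed for $u$.

For any pair of rungs, $|a-b|\le|\ell_a-\ell_b|\le|\lead(a,b)|+Ku$. So a lead of at least $2c\log u$ implies \eqref{eq:lead}.

Given $J$ and $(z_b)$, consider the old winner among the small rungs of $J$. It still satisfies \eqref{eq:lead} against each of them. Indeed, if no big rung separates the pair, their index difference is unchanged. Otherwise their levels differ by $\Omega(u)$. The lead is positive and within $O(1)$ of $\ell_a-\ell_b$, so it is $\Omega(u)$.

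We may therefore assume that $J$ contains a big rung. Let $B$ be the highest one, put $z=z_B$, and shift all levels so that $\ell_B=0$. Let $\ell^*$ be the highest level of a small rung in $J$, or $-\infty$ if there is none.

\emph{Case 1: $\ell^*\ge g(z)+3c\log u$.} Choose the old winner. Its level is at least $\ell^*-O(1)$. Its lead over $B$ is at least $\ell^*-g(z)-O(1)\ge2c\log u$. Its lead over any lower big rung is at least $6Ku$.

\emph{Case 2: $\ell^*<g(z)+3c\log u$.} Choose $B$. Its lead over any lower big rung is at least $7Ku$. Its lead over any small rung is at least
\[
g(u)-g(u-z)-\ell^*-O(1).
\]
If $z\ge\eta u$, the assumed failure of the conclusion makes this at least $3c\log u-O(1)$. If $z<\eta u$, then $\ell^*<3K\eta u$. By the deletion, $\ell^*\le-3K\eta u$, and the lead is at least $2K\eta u-O(1)$.

In every case there is a winner, which is the desired contradiction.
\end{proof}

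\begin{proposition}\label{prop:lin}
A thin proper profile satisfies $g(u)=pu+O(\log(u+2))$ for some $p\ne0$.
\end{proposition}

\begin{proof}
Let $u$ be a large integer, and put $\psi(y)=g(y)-y\,g(2u)/(2u)$. Lemma~\ref{lem:chord} on $[0,2u]$ gives $\psi\le O(\log u)$ there. Lemma~\ref{lem:ins} at $2u$ gives $z\in[2\eta u,u]$ with $\psi(z)+\psi(2u-z)\ge-O(\log u)$. Hence $\psi(z)\ge-O(\log u)$.

Lemma~\ref{lem:chord} on $[0,u]$ gives $\psi(z)\le(z/u)\psi(u)+O(\log u)$. Therefore $|\psi(u)|=O(\log u)$, that is,
\[
\Big|\frac{g(u)}u-\frac{g(2u)}{2u}\Big|=O\Big(\frac{\log u}u\Big).
\]
Summing over $u,2u,4u,\dots$ shows that $p(u)=\lim_jg(2^ju)/(2^ju)$ exists, and that $g(u)=p(u)u+O(\log u)$.

For another large integer $u'$, apply Lemma~\ref{lem:chord} with $s=0$, $t=2^{j'}u'$, and $z=2^ju\in[t/2,t]$. Letting $j'\to\infty$ gives $p(u)\le p(u')$. By symmetry, $p(u)$ is constant. It is nonzero because $g$ is proper.
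\end{proof}

\section{The Sketches}\label{sec:alg}

In this section $\epsilon>0$ is a small constant, and implied constants may depend on it. We assume $\x\ne0$. The zero vector is recognized by one extra counter with random coefficients.

\subsection{The $q$-adic Stable Sketch}

\begin{lemma}\label{lem:padic}
For every prime $q$ and $p>0$, the function $f(x)=|x|_q^p$ has $S_{1+\epsilon}(f;n,M)=O(\log n)$.
\end{lemma}

\begin{proof}
For each key, draw a uniform $q$-adic integer $U_v$ and an integer $J_v$ with $\pr(J_v\ge j)=\exp(-q^{jp})$. Consider $X=\sum_v\x_vq^{J_v}U_v$. Given the $J_v$, it is uniform on the $q$-adic multiples of $q^J$, where $J=\min_v(J_v+\nu_q(\x_v))$. By independence,
\[
\pr(J\ge j)=\exp\big(-q^{jp}f(\x)\big).
\]
Let $T(j)=\pr(\nu_q(X)\ge j)$. Uniformity gives $T(j)=\pr(J\ge j)+\frac1q\big(T(j-1)-\pr(J\ge j)\big)$, and so
\[
\exp\big(-q^{jp}f(\x)\big)=\frac{qT(j)-T(j-1)}{q-1}.
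\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, a constant number of copies estimates all the $T(j)$ at once, to any fixed additive accuracy. For some $j$ the left side lies in $[e^{-1},e^{-q^{-p}}]$. Choose any $j$ whose estimate is within the error tolerance of that interval, and solve for $f(\x)$.

Since $M^{-p}\le f(\x)\le n$, we only need $|j|<H$ for some $H=O(\log n)$. We may also choose $H$ so that all $J_v\ge-H$ with probability $1-o(1)$. It then suffices to store $q^HX\bmod q^{2H}$.
\end{proof}

\subsection{The Folded Tower}

Assume the hypotheses of Theorem~\ref{thm:curv}, with $g(0)=0$. Let $h=g^{-1}$, extended by zero to negative arguments. It is convex and nondecreasing. Put $\theta=\epsilon^2$.

We first describe a tower that is never stored. Give each key an independent $E_v\sim\mathrm{Exp}(1)$, a random sign, and a random bucket among a large constant number of buckets. Its level is $\log(1/E_v)$, rounded down to a multiple of $\theta$. With probability $1-o(1)$ all levels lie in $[-2\log n,2\log n]$.

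A \emph{cell} $i$ is a pair consisting of a level $\ell_i$ in this range and a bucket. Its value $X_i$ is the signed sum of the frequencies of its keys. The \emph{score} of a nonzero cell is $\ell_i+g(\log|X_i|)$. Let $t=\max_vf(\x_v)/E_v$, so that $f(\x)/t\sim\mathrm{Exp}(1)$.

\begin{lemma}\label{lem:cell}
With probability $1-O(\epsilon)$, some cell $*$ has $|X_*|\le2M$ and score $\tau=\log t\pm2\theta$, every other nonzero cell has score at most $\tau-\theta$, and
\[
\sum_{i\ne*}X_i^2\,2^{-2h(\tau-\theta-\ell_i)}=O(1).
\]
\end{lemma}

\begin{proof}
Condition on $t$ and on the maximizing key. We may assume $f(\x)/t\le1/\epsilon$. For the other keys put $\xi_v=f(\x_v)/(tE_v)<1$. Each conditional density of $E_v$ is at most one. So the densities of the nonzero $\xi_v$ sum to at most $\epsilon^{-1}\xi^{-2}$. In particular, with probability $1-O(\epsilon)$ all $\xi_v\le2^{-4\theta}$.

Call a key \emph{light} if $\xi_v\le\gamma$, for a small constant $\gamma$. Let $Y_i$ be the contribution of the light keys to cell $i$, and put $T_i=2^{h(\log t-1-\ell_i)}$. Since $g$ has slopes at most $p$, a light key in cell $i$ has $|\x_v|/T_i\le(2\xi_v)^{1/p}$. The random signs give
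\[
\E\sum_i(Y_i/T_i)^2\le\epsilon^{-1}\int_0^\gamma(2\xi)^{2/p}\xi^{-2}\,d\xi .
\]
This tends to zero with $\gamma$, because $p<2$. Choose $\gamma$ so that the sum is at most $(\theta/10)^2$ with probability $1-\epsilon$. With probability $1-O(\epsilon)$, the keys that are not light number at most $1+1/(\gamma\epsilon^2)$ and lie in distinct buckets.

The maximizing key alone has score in $[\log t-\theta,\log t]$. Every other key alone has score at most $\log t-4\theta$. In a cell with a nonzero light key, the magnitude $T_i$ has score $\log t-1$. Also, changing a magnitude by a factor $1\pm\theta/10$ changes its score by at most $\theta/2$. These facts give the claims about $X_*$ and the scores.

Finally, each of the $O(1)$ other cells that has a non-light key contributes at most one to the displayed sum. The remaining cells contribute at most $\sum_i(Y_i/T_i)^2\le1$.
\end{proof}

For a positive integer $B$ and a real $s$, the \emph{fold} $(B,s)$ is the vector $y_i=\omega_iX_i$, where
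\[
\omega_i=\begin{cases}\big\lceil2^{B-h(s-2\ell_i)/2}\big\rceil&\text{if }h(s-2\ell_i)\le2B,\\0&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:fold}
On the event of Lemma~\ref{lem:cell}, let $u=\log|X_*|\le B$. There is an interval of length $\rho_\theta(u)$, within $O(\log n)$ of zero, such that for every $s$ in it, $\|y\|_2=O(|y_*|)=O(2^{2B})$ and $\omega_*>0$.
\end{lemma}

\begin{proof}
Let $w=w_\theta(u)$. The function $z\mapsto h(z)+h(2g(u)-2\theta-z)$ is convex and symmetric about $g(u)-\theta$. At $z=g(u+w)$ it is at most $(u+w)+(u-w)=2u$. So it is at most $2u$ on the interval $[g(u)-\theta,g(u+w)]$, whose length is $\rho_\theta(u)$.

Suppose $z=s-2\ell_*$ lies in this interval. Then $h(z)\le2B$, so $\omega_*>0$. For every cell $i$, convexity gives
\[
h(\tau-\theta-\ell_i)-\tfrac12h(s-2\ell_i)\le\tfrac12h(2\tau-2\theta-s)=\tfrac12h(2g(u)-2\theta-z)\le u-\tfrac12h(z).
\]
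Hence $|y_i|\le2|y_*|\,|X_i|\,2^{-h(\tau-\theta-\ell_i)}$. Now apply Lemma~\ref{lem:cell}.
\end{proof}

\begin{proposition}\label{prop:alg}
With $\kappa=\kappa(f,2M)$, the $f$-moment has a $(1+O(\epsilon))$-approximation in $O(\kappa\log n\,(\log\log n)^2)$ bits.
\end{proposition}

\begin{proof}
Note that $1/3\le\kappa\le\log2M$. Let $B$ start at $B_0=\lceil\log\log n\rceil$ and double until it is at least $\log2M$. Let $s$ range over a grid on an interval of length $O(\log n)$. The spacing is $\theta$ for $B=B_0$, and $\theta B/(2\kappa)$ for larger $B$.

We always have $\rho_\theta(u)\ge\theta$, and \eqref{eq:robust} gives $\rho_\theta(u)\ge\theta u/\kappa$. So for the least $B\ge u$, some grid point satisfies Lemma~\ref{lem:fold}.

Each fold has dimension $O(\log n)$. We sketch it by CountSketch together with an AMS sketch \cite{CCF,AMS}. For any constant $\zeta>0$, these use $O(\log\log n)$ counters with coefficients in $\{0,\pm1\}$. With probability $1-\log^{-3}n$, they yield numbers $\hat y_i$ such that
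\[
|y_i|-\zeta\|y\|_2\le\hat y_i\le|y_i|\qquad\text{for all }i.
\]

Store each counter modulo a random prime in $[2^{10B},2^{10B+1}]$. Decode a residue if it has a representative in $[-2^{3B},2^{3B}]$, and otherwise discard the fold. True counter values are $n^{O(1)}$, so a nonzero difference has $O(\log n)$ prime factors. A wrong decoding therefore has probability $O(2^{3B}\cdot\log n\cdot B2^{-10B})=O(\log^{-5}n)$. There are $O(\log^2n)$ folds, so with probability $1-o(1)$ no failure of either kind occurs.

Return the largest value of $2^{\ell_i}f(\lceil\hat y_i/\omega_i\rceil)$, over retained folds and cells with $\hat y_i>0$. It is at most $2^\tau$. The fold of Lemma~\ref{lem:fold} is retained, since its counters are $O(2^{2B}\sqrt{\log n})\le2^{3B}$. For small $\zeta$, it supplies a value of at least $(1-\epsilon)2^\tau$.

One run thus returns $(1\pm O(\epsilon))t$ with probability $1-O(\epsilon)$. The median of $O(\epsilon^{-2})$ runs, multiplied by $\ln2$, is $(1\pm O(\epsilon))f(\x)$ with probability at least $2/3$.

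The value $B_0$ costs $O(\log n\,(\log\log n)^2)$ bits. Each of the $O(\log\log n)$ other values has $O(\kappa\log n/B)$ folds, of $O(B\log\log n)$ bits each.
\end{proof}

\section{Proof of the Main Theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be logarithmic, and combine Propositions~\ref{prop:red} and~\ref{prop:lin}.

If $f$ is bounded, each $g_q$ has negative slope. Since $\nu_q(x)\le\log|x|$, the function $2^{g_q(\nu_q(x))}$ is equivalent to a positive power of $|x|_q$.

If $f$ is unbounded, it is equivalent to $|x|^p$ for some $p>0$. It remains to show $p\le2$. By the one-way bound for $t$-party disjointness \cite{CKS}, distinguishing $N$ keys with frequencies in $\{0,1\}$ from an input with a frequency $t$ takes $\Omega(N/t^2)$ bits. An algorithm for $f$ does this for $N=\lfloor f(t)/(2Df(1))\rfloor$, using $O(\log t)$ bits. So $f(t)=O(t^2\log t)$, and $p\le2$.

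For sufficiency, estimate the summands separately. Use \cite{AMS,KNWa} for $|x|^p$, and Lemma~\ref{lem:padic} for $|x|_q^p$. Finally,
\[
\ind{m\nmid x}=\frac1m\sum_{j=1}^{m-1}\big(1-\cos(2\pi jx/m)\big).
\]
The estimator of \cite[Theorem 4]{Wang} for this combination reads $O(\epsilon^{-2}\log n)$ cells $X$, and only through the values $e^{2\pi ijX/m}$. So the cells can be stored modulo $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
The upper bound is Proposition~\ref{prop:alg}. For the lower bound, $g$ is a real profile of $f$ with $K=4$. The growth assumption gives a constant $u_0\ge1$ such that every $u\ge u_0$ admits an integer $r=\Omega(u)$ with $g(r)\le g(u)-c$. Lemma~\ref{lem:conc} and \eqref{eq:robust} then give
\[
S_D=\Omega\big(u\log n/\rho_1(u)\big)\qquad\text{for }u_0\le u\le\tfrac13\log M .
\]
Smaller $u$ change the supremum by at most a constant factor, since $u/\rho_1(u)\le u_0$ for them, while $u_0/\rho_1(u_0)\ge1/3$.
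\end{proof}

Theorem~\ref{thm:tower} is proved in Appendix~\ref{app}.

\section{Conclusion}

The harmonic sketch shows that \emph{additive} characters of $\Z$ give moments that cost at most two logarithms. We have shown that \emph{multiplicative} structure explains when one logarithm is enough. Up to equivalence, only absolute values and periodic indicators qualify. For the concave profiles of Theorem~\ref{thm:curv}, the extra cost is measured by curvature.

We have not determined the dependence on $\epsilon$, nor which functions inside an equivalence class of Theorem~\ref{thm:main} are logarithmic. Theorem~\ref{thm:curv} shows that bounded curvature is necessary in its setting, and we expect it to be sufficient.

\begin{conjecture}
A function satisfying the hypotheses of Theorem~\ref{thm:curv} is logarithmic if and only if $\sup_M\kappa(f,M)<\infty$.
\end{conjecture}

\begin{thebibliography}{DMWY23}
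\bibitem[AHLW16]{AHLW} Y. Ai, W. Hu, Y. Li, and D. P. Woodruff. New characterizations in turnstile streams with applications. \emph{CCC}, 2016.
\bibitem[AMS99]{AMS} N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 58, 1999.
\bibitem[And17]{Andoni} A. Andoni. High frequency moments via max-stability. \emph{ICASSP}, 2017.
\bibitem[BCWY16]{BCWY} V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. \emph{PODS}, 2016.
\bibitem[BO10]{BO} V. Braverman and R. Ostrovsky. Zero-one frequency laws. \emph{STOC}, 2010.
\bibitem[CCF04]{CCF} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. \emph{Theor. Comput. Sci.}, 312, 2004.
\bibitem[CKS03]{CKS} A. Chakrabarti, S. Khot, and X. Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. \emph{CCC}, 2003.
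\bibitem[DMWY23]{DMWY} E. Du, M. Mitzenmacher, D. P. Woodruff, and G. Yang. Separating $k$-player from $t$-player one-way communication, with applications to data streams. \emph{Theory of Computing}, 2023.
\bibitem[DSS05]{DSS} M. Develin, F. Santos, and B. Sturmfels. On the rank of a tropical matrix. In \emph{Combinatorial and Computational Geometry}, 2005.
\bibitem[HLY19]{HLY} K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. \emph{CCC}, 2019.
\bibitem[Ind06]{Indyk} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM}, 53, 2006.
\bibitem[JLY]{JLY} Jiang, Liu, and Yu. Reduction for polynomial-length turnstile streams, as described in L. F. Yang, Near-optimal bounds for sketching the Schatten norms, arXiv:2608.22247, 2026 (reference 17 there).
\bibitem[KNW10a]{KNWa} D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. \emph{SODA}, 2010.
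\bibitem[KNW10b]{KNWb} D. M. Kane, J. Nelson, and D. P. Woodruff. An optimal algorithm for the distinct elements problem. \emph{PODS}, 2010.
\bibitem[Koc01]{Koch} A. N. Kochubei. \emph{Pseudo-Differential Equations and Stochastics over Non-Archimedean Fields}. Marcel Dekker, 2001.
\bibitem[LNW14]{LNW} Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. \emph{STOC}, 2014.
\bibitem[MNSW98]{MNSW} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.}, 57, 1998.
\bibitem[PW24]{PW} S. Pettie and D. Wang. A unified construction of streaming sketches via the L\'evy-Khintchine representation theorem. arXiv:2410.17426.
\bibitem[Sha69]{Sharpe} M. Sharpe. Operator-stable probability distributions on vector groups. \emph{Trans. Amer. Math. Soc.}, 136, 1969.
\bibitem[Wan24]{Wang} D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.
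\end{thebibliography}

\appendix
\section{Example Functions}\label{app}

\subsection{Functions That Need Two Logarithms}

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
The three upper bounds are instances of \cite[Theorem 1]{Wang}. We prove the lower bounds.

The function $\log(1+|x|)$ has the concave real profile $g(u)=\log(1+u)$. Here $\rho_c(u)\le c+1$. Apply Lemma~\ref{lem:conc} with $u=\frac13\log M$ and $r=\lfloor2^{-c}u\rfloor-1$.

Next suppose that $f$ satisfies \eqref{eq:tri}, and that
\[
\bar f(x)\asymp\min\big((x/T)^p,(x/T)^{p'}\big)\quad\text{for }x\ge1,
\]
with constants $0\le p'<p$. At $u=\log T$, the corresponding profile has $w_c(u)\le2c/(p-p')$, so $\rho_c(u)=O(1)$. Lemma~\ref{lem:conc}, with $r=\lfloor u-c/p\rfloor$, gives $\Omega(\log n\log T)$. After a constant rescaling of values, this covers the Huber loss with $(p,p')=(2,1)$, the Tukey loss with $(2,0)$, and the soft cap with $(1,0)$.

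Finally, $g_{gold}(x)=2\sin^2(\pi\varphi x)$, where $\varphi=(1+\sqrt5)/2$. It satisfies \eqref{eq:tri} with $K=2$. Choose a Fibonacci number $T\asymp M^{1/7}$. The distance from $\varphi T$ to the nearest integer is $\asymp1/T$. So $x\mapsto g_{gold}(Tx)$ has the form just treated, with $(p,p')=(2,0)$. An algorithm for $g_{gold}$ with frequency bound $M$ solves this problem with frequency bound $\sqrt M$. It therefore needs $\Omega(\log n\log T)=\Omega(\log^2n)$ bits.
\end{proof}

\subsection{Intermediate Powers of the Logarithm}

Fix $0<\beta<1$. The profiles $(1+u)^\beta$ and $u+(1+u)^\beta$ satisfy the hypotheses of Theorem~\ref{thm:curv}. For large $u$, both have $|g''(u)|\asymp u^{\beta-2}$, and hence $w_1(u)\asymp u^{1-\beta/2}$. Their slopes are $\asymp u^{\beta-1}$ and $\asymp1$, respectively. So $\rho_1(u)$ is $\asymp u^{\beta/2}$ and $\asymp u^{1-\beta/2}$, and the curvatures are $\asymp\log^{1-\beta/2}M$ and $\asymp\log^{\beta/2}M$. This gives the two remaining rows of Table~\ref{tab}.

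\subsection{Equivalence Cannot Be Strengthened to Constant Factors}

\begin{lemma}\label{lem:xlogx}
The function $|x|\log(2|x|)$ is logarithmic.
\end{lemma}

\begin{proof}
For real $x\ne0$, put
\[
\psi(x)=\int_0^\infty\Big(1-\cos\frac{x\ln s}s\Big)\,ds,\qquad s_0=|x|\big(1+|\ln|x||\big),
\]
and let $\psi(0)=0$. The integrand is always at most two. Beyond a large constant multiple of $s_0$, it is $\asymp x^2\ln^2s/s^2$. Hence $\psi(x)\asymp s_0$, and it suffices to approximate $F=\psi(\x)$.

For each key, draw a unit-rate Poisson process $(s_i)$ on $(0,\infty)$ and random signs $\sigma_i$. Put $A_v=\sum_i\sigma_i/s_i$ and $B_v=\sum_i\sigma_i\ln s_i/s_i$. Store $A=\sum_v\x_vA_v$ and $B=\sum_v\x_vB_v$. The coefficients are polynomially bounded with probability $1-o(1)$. Rounding them to inverse polynomial precision, we need $O(\log n)$ bits.

The points $Fs_i$ form a Poisson process of rate $1/F$. Hence $V=(A\ln F+B)/F$ satisfies
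\[
\E e^{i\xi V}=\exp\Big(-\frac1F\sum_v\psi(\xi\x_v)\Big).
\]
Up to constant factors, the quantity $\frac1F\sum_v\psi(\xi\x_v)$ lies between $|\xi|/(1+|\ln|\xi||)$ and $|\xi|(1+|\ln|\xi||)$. So, uniformly in $\x$, the variable $V$ is tight and has bounded density. Also, $A/F$ is a Cauchy variable of scale $O(\|\x\|_1/F)=O(1)$.

Define $N(y)=(2|A|+|A\ln y+B|)/y$. For an absolute constant $C$, we have $N(F)\in[1/C,C]$ with probability at least $0.9$. The function $\sqrt y\,N(y)$ is nonincreasing, since the logarithm of the numerator is $\frac12$-Lipschitz in $\ln y$. The solution of $N(y)=1$ therefore lies in $[F/C^2,C^2F]$, and we return it multiplied by $C^2$.
\end{proof}

\end{document}
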